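\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Stable Course Allocation in Polynomial Time\\ via Quota Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When courses carry different numbers of credits, a stable allocation of students to courses need not exist. Fixed-point arguments restore existence by adding seats, but they do not give efficient algorithms. We ask how many seats a polynomial-time algorithm needs to achieve pair stability, the strongest of the four notions of Rodr\'iguez and Manlove, while respecting every student's constraints exactly. Suppose that each course has $1$ or $\rho$ credits and that credit limits are the only constraints on students. We show that it suffices to raise each upper quota $q$ to $O(\rho\Lambda(q+\Lambda))$, where $\Lambda=\log(\rho L)$ and $L$ is the number of acceptable pairs. Preferences and credit limits may be arbitrary. Achieving any constant factor between $1$ and $\rho$ is PPAD-hard. A polylogarithmic factor also suffices for every fixed set of credit values, and under arbitrary downward-feasible constraints if each student takes a bounded number of courses. When students' lists have bounded length, a simple waiting-list process reaches stability in polynomial time with a constant factor. For lists of length three with downward-feasible constraints, the threshold between polynomial time and PPAD-hardness is exactly a factor of two.
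\end{abstract}

\noindent
{\bf Keywords:} Course Allocation problem; credits; stable matching; quota augmentation; PPAD

\section{Introduction}
\subsection{Background and motivation}
In the {\sc course allocation} model of Rodr\'iguez and Manlove \cite{RM}, students rank individual courses and courses rank students. A course has a number of credits and an upper quota. A student has a credit limit, and may face further restrictions such as timetable clashes. An allocation is \emph{pair-stable} if no student can obtain a further course that would accept her by giving up only courses that she likes less.

Such an allocation may fail to exist, and finding one is NP-hard even if each course has one or two credits \cite{MM,RM}. After rescaling, this is the credit structure at the Glasgow School of Law, which motivated the model. The difficulty is that credits create complementarities. A student who loses a short course may move to a long one, and so abandon a second short course that never rejected her.

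A university can respond by adding seats, and Rodr\'iguez and Manlove propose this as a research direction. The usual method, due to Nguyen and Vohra \cite{NV}, rounds a fractional stable solution obtained from Scarf's lemma, and no polynomial bound is known for that first step. Admitting every student to her favourite schedule is fast and stable, but it may put the whole cohort in one small class. We study what lies in between: \emph{how far must quotas be raised before a stable allocation can be found efficiently?}

\subsection{Related work}
Besides pair stability, Rodr\'iguez and Manlove \cite{RM} define three successively weaker notions: first-coalition, coalition and pair-size stability. They prove that finding a first-coalition-stable matching is NP-hard, and Hu and Plaxton \cite{HP} prove the same for coalition stability. When credit limits are the only constraints, a pair-size-stable matching can be found in polynomial time \cite{BKLN,RM}. All four notions are achievable in polynomial time if the courses share a master list \cite{RM}.

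Nguyen and Vohra \cite{NV} show that a market with couples has a stable matching after each hospital's capacity is changed by at most two. Nguyen, Nguyen and Teytelboym \cite{NNT} treat multidimensional knapsack constraints, and Cs\'aji \cite{Cs1} treats hypergraphs. These results rest on Scarf's lemma. Polynomial-time versions are known for {\sc stable fixtures} \cite{Cs1}, and for couples with sub-responsive and sub-complete preferences \cite{CMMT}. For general couples, Cs\'aji \cite{Cs2} proves that finding a near-feasible stable matching is PPAD-hard for every fixed additive allowance.

Dean, Goemans and Immorlica \cite{DGI} and Kawase and Iwasaki \cite{KI} obtain efficient algorithms by relaxing the knapsack constraint itself. Here that would mean letting students exceed their credit limits, and it would not deal with timetable clashes. We relax only the courses' quotas. For that problem we know of no earlier polynomial-time algorithm with a polylogarithmic guarantee, even when credits are $1$ and $2$.

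We use several established tools. Describing stable matchings by cutoffs is standard \cite{AL}. The prefix rules of Section~\ref{sec:long} are the choice rules of the stable allocation problem \cite{BB,DGI}, and the properties that we need from them are substitutability and size monotonicity \cite{AG,HM}. Our reduction starts from {\sc pure-circuit} \cite{DFHM} and, like that of \cite{Cs2}, carries signals by groups of displaced students.

\subsection{Our contributions}
Table~\ref{tab:results} lists our results. The algorithms place no restriction on how courses rank students. They return pair-stable matchings, which therefore satisfy all four notions of \cite{RM}. The hardness results concern pair stability.

\begin{table}[ht]\small
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Instances & New quota, in polynomial time & PPAD-hard factors [T\ref{thm:hard}]\\
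\hline
\multicolumn{3}{|l|}{\emph{Credit limits only}}\\
\hline
Credits $1$ and $\rho$ & $O(\rho\Lambda(q+\Lambda))$ [T\ref{thm:main}] & below $\rho$\\
At most $d\ge2$ credit values & $O(\rho\Lambda)^{d-1}(q+\Lambda)$ [T\ref{thm:main}] & below $\rho$\\
Credits $1$ and $2$, list length $\ell\ge4$ & $(8\ell+4)q$ [T\ref{thm:short}] & below $2$\\
\hline
\multicolumn{3}{|l|}{\emph{Arbitrary credits and downward-feasible constraints}}\\
\hline
At most $k\ge2$ courses per student & $O(\log L)^{k-1}(q+\log L)$ [T\ref{thm:main}] & below $k$\\
List length $\ell\ge3$ & $2^{\ell-2}q+1$ [T\ref{thm:short}] & below $\ell-1$\\
List length $3$ & $2q+1$ [T\ref{thm:short}] & below $2$\\
\hline
\end{tabular}
\caption{Bounds for a course with original quota $q$. Here $\rho$ is the largest credit value, $L$ is the number of acceptable pairs, $\Lambda=\log(\rho L)$, and $\ell$ bounds the length of students' lists. Theorem numbers are in brackets.}
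\label{tab:results}
\end{table}

The main result is Theorem~\ref{thm:main}, which allows lists of any length. Its proof has two ideas. First, a course counts its students with weights, and a seat has little weight if its holder might abandon it after losing another course. Weighted demand is then substitutable up to a small error. Second, the algorithm works in phases, giving every course some fresh slack in each. This confines a phase to a set of courses whose capacity is bounded in terms of the current error, and so the error halves in every phase. For credits $1$ and $\rho$, the exponent of $\rho$ in the resulting bound is optimal unless PPAD problems are solvable in polynomial time (Corollary~\ref{cor:rho}).

\subsection{Structure of the paper}
Section~\ref{sec:model} gives the definitions and describes stable matchings by cutoffs. Section~\ref{sec:short} analyses the waiting-list process, and Section~\ref{sec:long} presents the main algorithm. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:conclusion} discusses what remains open.

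\section{Model}
\label{sec:model}
An instance of {\sc course allocation} ({\sc ca}) has a set $S$ of $n$ students and a set $C$ of $m$ courses. Each student $s$ strictly ranks a set $P(s)$ of courses, and each course $c$ strictly ranks the set $P(c)$ of students who list it. Let $L=\sum_s|P(s)|\ge1$. Course $c$ has $O(c)$ credits and upper quota $q^+(c)\le n$, and student $s$ has credit limit $T(s)$. All these numbers are positive integers. We write $O(B)=\sum_{c\in B}O(c)$.

A student $s$ may also have \emph{downward-feasible constraints}, given by a nonempty family $F_s$ of subsets of $P(s)$ that is closed under taking subsets. Membership in $F_s$ is assumed to be decidable in polynomial time. A set $B\subseteq P(s)$ is \emph{admissible} for $s$ if $O(B)\le T(s)$ and $B\in F_s$. Thus subsets of admissible sets are admissible.

A \emph{matching} $M$ under quotas $\hat q$ gives each student $s$ an admissible set $C_M(s)$, in such a way that the set $S_M(c)$ of students on each course $c$ has size at most $\hat q(c)$. A course $c\in P(s)$ is \emph{attainable} for $s$ if $s\in S_M(c)$, or $|S_M(c)|<\hat q(c)$, or $c$ prefers $s$ to a member of $S_M(c)$.

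\begin{definition}[\cite{RM}]
A pair $(s,c)$ with $c\notin C_M(s)$ \emph{blocks} $M$ if $c$ is attainable for $s$, and $(C_M(s)\setminus D)\cup\{c\}$ is admissible for some $D\subseteq C_M(s)$ all of whose members $s$ ranks below $c$. A matching is \emph{pair-stable} if no pair blocks it.
\end{definition}

\begin{definition}
The problem {\sc ca-p-aug}$(\alpha,\beta)$ asks for integer quotas with $q^+(c)\le\hat q(c)\le\alpha q^+(c)+\beta$ for every $c$, together with a matching that is pair-stable under $\hat q$.
\end{definition}

For $A\subseteq P(s)$, the \emph{greedy schedule} $G_s(A)$ is obtained by scanning $A$ from best to worst and adding each course that keeps the schedule admissible. Deleting a course $c$ from $A$ does not affect the decisions on courses better than $c$. If $c\notin G_s(A)$, then deleting it has no effect at all.

\begin{example}
\label{ex:comp}
Let $T(s)=2$ and $c_1\succ_s c_2\succ_s c_3$, where $c_2$ has two credits and the other courses have one. Then $G_s(\{c_1,c_2,c_3\})=\{c_1,c_3\}$, whereas $G_s(\{c_2,c_3\})=\{c_2\}$. A rejection by $c_1$ creates both an application to $c_2$ and a vacancy at $c_3$.
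\end{example}

A \emph{cutoff vector} $t$ has an entry $t_c\in\{0,\dots,|P(c)|\}$ for each course. Course $c$ is \emph{open} to the first $t_c$ students on its list, and is \emph{fully open} if $t_c=|P(c)|$. To \emph{tighten} $c$ is to decrease $t_c$ by one, and to \emph{relax} $c$ is to increase it by one. Let $A_s(t)$ be the set of courses open to $s$. Let $M(t)$ give each student $s$ the schedule $G_s(A_s(t))$, and let $N_c(t)$ be the number of students on $c$ in $M(t)$. We call $t$ \emph{justified} if $N_c(t)\ge q^+(c)$ for every course $c$ that is not fully open.

\begin{lemma}
\label{lem:cutoffs}
\begin{enumerate}
\item[(a)] If $t$ is justified, then $M(t)$ is pair-stable under the quotas $\hat q(c)=\max\{q^+(c),N_c(t)\}$.
\item[(b)] In a pair-stable matching, each student receives the greedy schedule of her set of attainable courses.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $c\in P(s)$ be a course that $s$ does not receive. If $c$ is not open to $s$, then $c$ has $\hat q(c)$ students, all better than $s$, so it is not attainable. If $c$ is open to $s$, then the greedy scan skipped it. Hence $c$ is inadmissible together with the courses that $s$ receives and prefers to $c$, and dropping worse courses cannot help.

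(b) Let $G$ be the greedy schedule in question. Suppose that $G\ne C_M(s)$, and let $c$ be the best course in exactly one of these sets. If $c\in C_M(s)$, then $c$ and the better courses of $G$ form a subset of $C_M(s)$, so the scan would have taken $c$. If $c\in G$, then $(s,c)$ blocks $M$, with $D$ consisting of all courses of $C_M(s)$ worse than $c$. Both cases give a contradiction.
\end{proof}

The next proposition is a standard fixed-point argument. We use it only to ensure that the instances in Section~\ref{sec:hard} have solutions.

\begin{proposition}
\label{prop:exist}
Every instance has a justified cutoff vector $t$ with $N_c(t)\le q^+(c)+2m$ for all $c$.
\end{proposition}
\begin{proof}
For $x\in\prod_c[0,|P(c)|]$, round each $x_c$ independently to $\lfloor x_c\rfloor$ or $\lceil x_c\rceil$, preserving its mean. Let $\bar N_c(x)$ be the expected value of $N_c$, which is continuous in $x$. Consider the map that replaces each $x_c$ by the point of $[0,|P(c)|]$ nearest to $x_c+q^+(c)+m-\bar N_c(x)$. By Brouwer's theorem it has a fixed point $x$. Since $\bar N_c(x)=0$ when $x_c=0$, we have $\bar N_c(x)\le q^+(c)+m$ for every $c$, with equality if $x_c<|P(c)|$. The rounding affects the open courses of at most $m$ students. Hence $t=\lceil x\rceil$ satisfies $|N_c(t)-\bar N_c(x)|\le m$ for every $c$, which proves the claim.
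\end{proof}

\section{Finding a stable matching with short preference lists}
\label{sec:short}
Give each course an integer ceiling $K_c\ge q^+(c)$. The \emph{waiting-list process} starts from any cutoff vector and performs the following steps, in any order, for as long as possible:
\begin{itemize}
\item tighten a course $c$ with $N_c(t)>K_c$;
\item relax a course $c$ with $N_c(t)<q^+(c)$ that is not fully open.
\end{itemize}
If the process stops, Lemma~\ref{lem:cutoffs} gives a pair-stable matching under quotas $q^+(c)\le\hat q(c)\le K_c$. In Example~\ref{ex:comp}, one step disturbs two other courses, so termination is not automatic. It follows if seats can be weighted so that each step removes more imbalance than it creates.

\begin{lemma}
\label{lem:potential}
Suppose that each student $s$ has, for each of her greedy schedules $B$, an integer vector $w_s(B)$ that is zero outside $B$ and satisfies $0<w_c^-\le w_s(B)_c\le w_c^+$ for $c\in B$. Suppose also that, whenever $c\in B=G_s(A)$ and $B'=G_s(A\setminus\{c\})$,
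\begin{equation}
\label{eq:loss}
\sum_{c'\ne c}|w_s(B')_{c'}-w_s(B)_{c'}|\le w_s(B)_c-1 .
\end{equation}
If $K_c\ge q^+(c)w_c^+/w_c^-$ for all $c$, then the process stops after $O(L^2\max_c w_c^+)$ steps.
\end{lemma}
\begin{proof}
Let $W_c$ be the total weight that the current schedules put on $c$, and let $\Phi=\sum_c|W_c-q^+(c)w_c^+|$. Consider a step at $c$ that changes the matching. One student leaves or joins $c$; let $u$ be her weight on $c$.

If she leaves, at least $K_c$ students remain, so afterwards $W_c\ge q^+(c)w_c^+$. If she joins, there are afterwards at most $q^+(c)$ students, so $W_c\le q^+(c)w_c^+$. In both cases the term of $c$ in $\Phi$ falls by $u$. By \eqref{eq:loss}, the other terms rise by at most $u-1$ in total.

Since $0\le W_c\le |P(c)|w_c^+$, there are at most $L\max_cw_c^+$ such steps. While the matching is unchanged, each cutoff moves in one direction only, so at most $L$ consecutive steps leave it unchanged.
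\end{proof}

\begin{theorem}
\label{thm:short}
Suppose that every student lists at most $\ell\ge2$ courses. The waiting-list process stops after polynomially many steps in each of the following cases:
\begin{enumerate}
\item[(i)] credits and downward-feasible constraints are arbitrary, and $K_c=2^{\ell-2}q^+(c)+1$;
\item[(ii)] every course has one or two credits, there are no downward-feasible constraints, and $K_c=(8\ell+4)q^+(c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $2^{\ell-2}\ge n$, then no course is ever tightened, and there are at most $L$ steps. Otherwise let $u_\ell=2^{\ell-2}n$, and let $u_i=2^{\ell-1-i}(u_\ell+1)$ for $i<\ell$. Thus $u_i=1+\sum_{j>i}u_j$. A student gives weight $u_i$ to the $i$th course on her list whenever she takes it. Deleting that course changes her schedule only at later positions, so \eqref{eq:loss} holds. Moreover $u_1=O(n^3)$ and $q^+(c)u_1/u_\ell=q^+(c)(2^{\ell-2}+1/n)\le K_c$, so Lemma~\ref{lem:potential} applies.

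(ii) Fix a student with credit limit $T$, and number the individual credits on her entire list consecutively, in order of preference. These \emph{indices} are at most $2\ell$. Given $A$, call the first $T-1$ credits of $A$ \emph{leading} (all of them, if there are fewer). Every course that contains a leading credit fits within the limit and belongs to $G_s(A)$. The schedule contains at most one other course, which has one credit. We call it the \emph{filler}.

Let $\Gamma=8\ell^2+4\ell$. Give each leading credit weight $\Gamma$, except that the $(T-1)$th credit of $A$, if it exists and has index $x$, gets weight $\Gamma-4\ell x\ge4\ell$. A course other than the filler gets the total weight of its leading credits. The filler gets weight $2\ell-i$, where $i$ is its position on the list. These weights depend only on $G_s(A)$. They lie in $[\ell,\Gamma]$ for one-credit courses and in $[4\ell,2\Gamma]$ for two-credit courses, so we may take $w_c^+/w_c^-\le8\ell+4$.

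It remains to check \eqref{eq:loss}. If $c$ is the filler, it is replaced by nothing or by a later filler, whose weight is smaller. Suppose that $c$ contains a leading credit. When $c$ is deleted, every other leading credit remains leading and its weight does not fall. The total weight of the leading credits falls by at least $4\ell$, because either the index $x$ increases or the number of leading credits decreases. Thus the leading credits contribute at most $w_s(B)_c-4\ell$ to the left-hand side of \eqref{eq:loss}. The old and new fillers contribute at most $2(2\ell-1)$.
\end{proof}

\section{Finding a stable matching with arbitrary preference lists}
\label{sec:long}
The weights of Section~\ref{sec:short} pay for every move that a student makes along her list, so the bounds grow with the length of that list. We now pay only once per phase for all her moves in that phase, and show that logarithmically many phases suffice.

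\begin{theorem}
\label{thm:main}
There is a deterministic polynomial-time algorithm that finds quotas $\hat q\ge q^+$ and a matching that is pair-stable under $\hat q$, with the following guarantees for every course $c$.
\begin{enumerate}
\item[(i)] Suppose that there are no downward-feasible constraints and that there are $d$ distinct credit values, of which the largest is $\rho$. Then
\[
\hat q(c)\le(60\rho J)^{d-1}\bigl(7q^+(c)+6J\bigr),\qquad\text{where } J=\lfloor\log_2(\rho L)\rfloor+2 .
\]
\item[(ii)] Suppose that every admissible set has at most $d$ courses, with credits and downward-feasible constraints otherwise arbitrary. Then
\[
\hat q(c)\le(60J)^{d-1}\bigl(7q^+(c)+6J\bigr),\qquad\text{where } J=\lfloor\log_2L\rfloor+2 .
\]
\end{enumerate}
\end{theorem}

We treat both cases together by giving each course a \emph{size} $z(c)\le\gamma$. In case (i), let $z(c)=O(c)$ and $\gamma=\rho$. In case (ii), let $z(c)=\gamma=1$.

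\subsection{Dividing a schedule into layers}
Fix a student $s$. A \emph{prefix rule} $f$ consists of a set $R\subseteq P(s)$ and an integer budget $b\ge0$. Given $A\subseteq P(s)$, it scans $A\cap R$ from best to worst, spending on each course $c$ either $z(c)$ or the remaining budget, whichever is smaller. Let $f(A)\in\mathbb Z_{\ge0}^C$ be the vector of amounts spent. Deleting a course cannot reduce the amount spent on any other course, and cannot increase the total. Hence, for $c\in A$,
\begin{equation}
\label{eq:prefix}
f(A\setminus\{c\})_{c'}\ge f(A)_{c'}\ \ \text{for }c'\ne c,
\qquad
\sum_{c'\ne c}\bigl(f(A\setminus\{c\})_{c'}-f(A)_{c'}\bigr)\le f(A)_c .
\end{equation}
In particular, deleting a course on which nothing is spent changes nothing.

For each $A\subseteq P(s)$ we define prefix rules $f_j^A=(R_j,b_j)$, for $j=1,\dots,d$ in turn. The support of $f_j^A(A)$ is called \emph{layer $j$}. Let $B_j$ be the union of the first $j$ layers, with $B_0=\emptyset$. The set $R_j$ will contain only courses that $s$ ranks below every course of $B_{j-1}$; call these the \emph{later} courses.

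In case (i), let $o_1>\dots>o_d$ be the credit values, and let $R_j$ consist of the later courses with at most $o_j$ credits. Put $r_1=T(s)$ and $r_j=\min\{T(s)-O(B_{j-1}),\,o_{j-1}-1\}$ for $j\ge2$. The budgets are
\[
b_j=\max\{0,\,r_j-o_j+1\}\quad\text{for }j<d,\qquad b_d=o_d\lfloor r_d/o_d\rfloor .
\]
In case (ii), let $R_j$ consist of the later courses $c$ for which $B_{j-1}\cup\{c\}$ is admissible, and let $b_j=1$.

In both cases the layers are disjoint, the rule $f_j^A$ is determined by $B_{j-1}$, and $b_j\le\gamma$ for $j\ge2$. Also, $f_d^A(A)$ spends the full amount $z(c)$ on each course $c$ of layer $d$.

\begin{lemma}
\label{lem:layers}
The union of the $d$ layers is $G_s(A)$.
\end{lemma}
\begin{proof}
Write $G=G_s(A)$. In case (ii), layer $j$ is the $j$th course of $G$, or is empty if there is no such course. In case (i), we prove the following by induction on $j$: the set $B_{j-1}$ is an initial segment of $G$; the rest of $G$ lies in $R_j$; and if $A\cap R_j\ne\emptyset$, then $r_j=T(s)-O(B_{j-1})$. This is clear for $j=1$.

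Assume the statement for $j$. Layer $j$ is an initial segment of $A\cap R_j$, and each of its courses is preceded within the layer by at most $r_j-o_j$ credits. Each of them therefore fits, and they are the next courses of $G$. If the layer is all of $A\cap R_j$, then $B_j=G$ and, when $j<d$, the set $A\cap R_{j+1}$ is empty. Otherwise the budget $b_j$ has been exhausted, so $T(s)-O(B_j)<o_j$. Every further course of $G$ then has fewer than $o_j$ credits. In both situations we obtain the statement for $j+1$ if $j<d$, and $B_d=G$ if $j=d$.
\end{proof}

Let $\lambda>\gamma$ be an integer, to be fixed below, and let $\omega_c=\lambda^{d-1}z(c)$. For $A,A'\subseteq P(s)$, define
\[
v_s(A'\mid A)=\sum_{j=1}^d\lambda^{d-j}f_j^A(A'),\qquad w_s(A)=v_s(A\mid A).
\]
We call $w_s(A)$ the \emph{true weight vector}. By Lemma~\ref{lem:layers} it is zero outside $G_s(A)$, and
\begin{equation}
\label{eq:range}
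z(c)\le w_s(A)_c\le\omega_c\qquad\text{for }c\in G_s(A).
\end{equation}
The lower bound holds because a course in layer $d$ has weight $z(c)$, and a course in an earlier layer has weight at least $\lambda$.

The vector $v_s(A'\mid A)$ describes how the student would respond to $A'$ if her rules were \emph{frozen} at $A$. It need not correspond to an admissible schedule. However, as a function of $A'$ it inherits both properties in \eqref{eq:prefix}, and its entry at $c$ is at most $2\omega_c$. The next lemma bounds the error caused by freezing, however many courses have changed.

\begin{lemma}
\label{lem:freeze}
For all $A,A'\subseteq P(s)$,
\[
\|w_s(A')-v_s(A'\mid A)\|_1\le\frac{2\gamma}{\lambda-1}\sum_{c\in A\triangle A'}\bigl(v_s(A\mid A)_c+v_s(A'\mid A)_c\bigr).
\]
\end{lemma}
\begin{proof}
Each rule is determined by the preceding layers. So if $f_j^A(A')=f_j^A(A)$ for all $j$, then $A$ and $A'$ define the same rules and the left-hand side is zero. Otherwise, let $j$ be the least index with $f_j^A(A')\ne f_j^A(A)$. Then $A$ and $A'$ define the same first $j$ rules. The remaining rules have budgets at most $\gamma$, so the left-hand side is at most
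\[
\sum_{i>j}2\gamma\lambda^{d-i}\le\frac{2\gamma}{\lambda-1}\,\lambda^{d-j}.
\]
Some $c\in A\triangle A'$ has $f_j^A(A)_c+f_j^A(A')_c\ge1$, since otherwise both vectors would equal $f_j^A(A\cap A')$ by \eqref{eq:prefix}. This course contributes at least $\lambda^{d-j}$ to the sum on the right-hand side.
\end{proof}

\subsection{The algorithm}
Let $J=\lfloor\log_2(\gamma L)\rfloor+2$. The algorithm has a positive integer parameter $H$; for Theorem~\ref{thm:main} we take $H=J$. Set
\[
\lambda=1+4\gamma(1+2H+12J),\qquad \sigma_c=\omega_c\lceil q^+(c)/H\rceil .
\]
For $0\le i\le J$, course $c$ has a lower and an upper target,
\[
D_c^i=\omega_cq^+(c)+3(J-i)\sigma_c,\qquad U_c^i=\omega_cq^+(c)+3(J+i)\sigma_c .
\]
Thus each target moves outwards by $3\sigma_c$ in each phase, and
\begin{equation}
\label{eq:upper}
U_c^i\le(H+6J)\sigma_c .
\end{equation}
Algorithm~\ref{alg:main} freezes the rules at the start of each phase, and adjusts the cutoffs until the frozen loads meet the targets.

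\begin{algorithm}[ht]
\small
\caption{Finding a pair-stable matching under augmented quotas}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $t_c:=|P(c)|$ for every $c$; $t^0:=t$;
\FOR{$i=1,\dots,J$}
  \STATE let $V_c(t)$ denote the frozen load $\sum_s v_s\bigl(A_s(t)\mid A_s(t^{i-1})\bigr)_c$;
  \WHILE{some course $c$ has $V_c(t)>U_c^i$}
    \STATE tighten $c$;
  \ENDWHILE
  \WHILE{some course $c$ has $V_c(t)<D_c^i$ and is not fully open}
    \STATE relax $c$;
  \ENDWHILE
  \STATE $t^i:=t$;
\ENDFOR
\RETURN $M(t)$ and the quotas $\hat q(c)=\max\{q^+(c),N_c(t)\}$;
\end{algorithmic}
\end{algorithm}

The \emph{true load} of $c$ is $W_c(t)=\sum_sw_s(A_s(t))_c$. It equals the frozen load at the start of a phase. Writing $x_+=\max\{x,0\}$, define the \emph{error} after phase $i$, for $0\le i\le J$, by
\[
E_i=\sum_{c\in C}\bigl(W_c(t^i)-U_c^i\bigr)_+\ +\sum_{c:\,t^i_c<|P(c)|}\bigl(D_c^i-W_c(t^i)\bigr)_+ .
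\]
Call the first sum the \emph{excess} and the second the \emph{deficit}. Let $Q_i$ be the set of courses that are tightened or relaxed in phase $i$.

\begin{lemma}
\label{lem:phase}
At the end of phase $i$, every course has $V_c\le U_c^i$, and every course that is not fully open has $V_c\ge D_c^i$. Moreover, $\sum_{c\in Q_i}\sigma_c\le E_{i-1}$.
\end{lemma}
\begin{proof}
Tightening $c$ reduces $V_c$ by some amount $u$ with $0\le u\le2\omega_c\le2\sigma_c$. By \eqref{eq:prefix}, no other frozen load falls, and together they rise by at most $u$. Relaxing has the reverse effect.

The first loop ends with $V_c\le U_c^i$ for every $c$. In the second loop, $V_c$ rises only when $c$ is relaxed, and it then stays below $D_c^i+2\sigma_c\le U_c^i$. Together with the stopping condition of that loop, this proves the first assertion.

During the first loop, consider $X=\sum_c(V_c-U_c^{i-1})_+$, which initially equals the excess in $E_{i-1}$. A course is tightened only when its term exceeds $3\sigma_c$. That term then falls by exactly $u$, so $X$ does not increase. The term remains above $\sigma_c$, and steps at other courses cannot reduce it during this loop. Hence the sum of $\sigma_c$ over the tightened courses is at most the excess in $E_{i-1}$.

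During the second loop, consider $Y=\sum_c(D_c^{i-1}-V_c)_+$, where the sum ranges over the courses that are not fully open when this loop begins. At that moment, a course that was tightened in the first loop contributes zero. Every other course has the same cutoff as at the start of the phase, and at least the same load. So $Y$ is initially at most the deficit in $E_{i-1}$. A course is relaxed only when its term exceeds $3\sigma_c$. As before, $Y$ does not increase, and each relaxed course ends with a term above $\sigma_c$. Hence the sum of $\sigma_c$ over the relaxed courses is at most the deficit in $E_{i-1}$.
\end{proof}

\begin{lemma}
\label{lem:halve}
For $1\le i\le J$, we have $E_i\le E_{i-1}/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:phase}, the frozen loads meet the targets at the end of phase $i$, so $E_i\le\sum_c|W_c(t^i)-V_c(t^i)|$. For every student, $A_s(t^{i-1})\triangle A_s(t^i)\subseteq Q_i$. Summing Lemma~\ref{lem:freeze} over the students gives
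\[
E_i\le\frac{2\gamma}{\lambda-1}\sum_{c\in Q_i}\bigl(W_c(t^{i-1})+V_c(t^i)\bigr)
\le\frac{2\gamma}{\lambda-1}\Bigl(E_{i-1}+\sum_{c\in Q_i}\bigl(U_c^{i-1}+U_c^i\bigr)\Bigr).
\]
By \eqref{eq:upper} and Lemma~\ref{lem:phase}, the last sum is at most $2(H+6J)E_{i-1}$. The choice of $\lambda$ now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially every course is fully open, so there is no deficit. By \eqref{eq:range}, $E_0\le\lambda^{d-1}\gamma L$. Since $2^{J-1}>\gamma L$, Lemma~\ref{lem:halve} gives $E_{J-1}<\lambda^{d-1}\le\min_c\sigma_c$. By Lemma~\ref{lem:phase}, no cutoff moves in phase $J$. The frozen and true loads therefore agree at the end, and the true loads meet the final targets.

Let $t=t^J$. If $c$ is not fully open, then $W_c(t)\ge D_c^J=\omega_cq^+(c)$. Each student on $c$ contributes at most $\omega_c$, so $N_c(t)\ge q^+(c)$. Hence $t$ is justified, and the output is pair-stable by Lemma~\ref{lem:cutoffs}. Each student on $c$ also contributes at least $z(c)$, so
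\begin{equation}
\label{eq:final}
N_c(t)\le U_c^J/z(c)=\lambda^{d-1}\bigl(q^+(c)+6J\lceil q^+(c)/H\rceil\bigr).
\end{equation}
For $H=J$, the bracket is at most $7q^+(c)+6J$. Since $J\ge2$, we also have $\lambda=1+4\gamma(1+14J)\le60\gamma J$. This gives the stated bounds.

Each loop performs at most $L$ steps, so there are at most $2LJ$ steps in all. A step evaluates $d$ prefix rules of one student. We may assume that $d\le m$, so the rules can be computed in polynomial time and all numbers have polynomially many bits.
\end{proof}

With credits $1$ and $2$, the total capacity added can be kept much smaller than the worst-case bound for a single course suggests. Apart from an arbitrarily small proportion and a logarithmic term per course, it is one credit per student.

\begin{corollary}
Suppose that the credit values are $1$ and $2$ and that there are no downward-feasible constraints. Let $J=\lfloor\log_2(2L)\rfloor+2$, and let $\varepsilon\in(0,1]$ be rational. In polynomial time one can find a pair-stable matching under quotas $\hat q\ge q^+$ such that $\hat q(c)=O(\varepsilon^{-1}J(q^+(c)+J))$ for every $c$, and
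\[
\sum_cO(c)\,\hat q(c)\le(1+\varepsilon)\sum_cO(c)\,q^+(c)+n+12Jm .
\]
\end{corollary}
\begin{proof}
Take $H=\lceil6J/\varepsilon\rceil$. The first bound follows from \eqref{eq:final}. The first-layer rules spend at most $U_c^J/\lambda\le O(c)((1+\varepsilon)q^+(c)+6J)$ on course $c$ in total. Since $b_1=T(s)-1$, this spending covers all but at most one credit of each student's schedule. Summing over the courses gives the second bound.
\end{proof}

\section{Hardness of smaller augmentations}
\label{sec:hard}
We now show that the factor in the quotas cannot be brought close to $1$. An instance of {\sc pure-circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following conditions.
\begin{itemize}
\item A {\sc nor} gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
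\item A {\sc purify} gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM}. By inserting further {\sc purify} gates, we may assume that each node is an input of at most one gate \cite[Lemma 5]{Cs2}.

\begin{theorem}
\label{thm:hard}
Fix an integer $\phi\ge2$ and constants $1<\alpha<\phi$ and $\beta\ge0$. Then {\sc ca-p-aug}$(\alpha,\beta)$ is PPAD-hard, on instances that are guaranteed to have a solution, in each of the following cases:
\begin{enumerate}
\item[(i)] every course has $1$ or $\phi$ credits, every credit limit is at most $\phi$, there are no downward-feasible constraints, and each student lists at most $\phi+2$ courses;
\item[(ii)] every course has one credit, every credit limit is at most $\phi$, the only downward-feasible constraints are pairs of courses that no student may combine, and each student lists at most $\phi+1$ courses.
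\end{enumerate}
\end{theorem}
\begin{proof}
Fix a rational number $a$ with $\alpha<a<\phi$, and an integer $h\ge1$ with $(\phi/a)^h\ge2a^3$. The construction uses an integer $N$, but its number $m$ of courses does not depend on $N$. Choose $N$ so that $N/(2a^j)$ is an integer for $0\le j\le h+3$, and so that every $q\ge N/(2a^{h+3})$ satisfies
\begin{equation}
\label{eq:scale}
q+2m\le\alpha q+\beta\le aq .
\end{equation}
A value $N=O(m)$ suffices. Every quota below is at least $N/(2a^{h+3})$, so a solution exists by Proposition~\ref{prop:exist} and Lemma~\ref{lem:cutoffs}.

\medskip\noindent\emph{Relays.}
A \emph{relay of size $q$} consists of a course $c$ with quota $q$, together with $q$ students, its \emph{regulars}, who rank $c$ first. Any other student who lists $c$ is a \emph{visitor}. The course ranks all visitors above all regulars.

Consider any solution. Say that a student $s$ \emph{wants} a course $c\in P(s)$ if $c\in G_s(A\cup\{c\})$, where $A$ is her set of attainable courses. By Lemma~\ref{lem:cutoffs}(b), she receives $c$ exactly when she wants it and it is attainable. In our construction, regulars always want the course of their own relay. A relay of size $q$ is \emph{low} if no visitor wants its course, and \emph{high} if at least $aq$ visitors do. We need three facts.
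\begin{enumerate}
\item[(R1)] A low relay admits all its regulars. Otherwise its course would have fewer than $q$ students, and would be attainable for the missing regular.
\item[(R2)] A high relay admits no regular. Otherwise its course would be attainable for every visitor and would have more than $aq$ students, contrary to \eqref{eq:scale}.
\item[(R3)] If a regular is admitted, then the course is attainable for every better regular, who is therefore admitted too.
\end{enumerate}

Table~\ref{tab:relays} gives the types of relay that we use. Each course $X$ is listed only by the regulars of one relay and has quota $N$, so it is always attainable for them. The listed courses other than $c$ and $X$ are the \emph{outputs} of the relay. An output is \emph{direct} if a regular wants it exactly when she is not admitted to $c$, and \emph{inverted} if she wants it exactly when she is admitted. Running the greedy scan verifies the last column of the table, whichever outputs happen to be attainable. For example, a regular in the first row who receives $c$ has no room for $Y$ or $X$, and has room for every $y_j$. If she does not receive $c$, then she wants $Y$, and either $Y$ or $X$ uses up her credit limit.

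\begin{table}[ht]\small
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|c|l|l|}
\hline
Case & Type & List of a regular & Limit & Conditions & Outputs\\
\hline
(i) & fan & $c\succ Y\succ X\succ y_1\succ\dots\succ y_{\phi-1}$ & $\phi$ & $O(c)=1$ & $Y$ direct, $y_j$ inverted\\
(i) & fan & $c\succ y_1\succ\dots\succ y_\phi$ & $\phi$ & $O(c)=\phi$ & direct\\
(i) & not & $c\succ X\succ y_1$ & $\phi$ & $O(c)=1$ & inverted\\
\hline
(ii) & fan & $c\succ y_1\succ\dots\succ y_\phi$ & $\phi$ & $c$ excludes each $y_j$ & direct\\
(ii) & not & $c\succ X\succ y_1$ & $2$ & $X$ excludes $c$, $y_1$ & inverted\\
\hline
both & copy & $c\succ y_1$ & $O(c)$ & & direct\\
\hline
\end{tabular}
\caption{The relays. Each $y_j$ has one credit. In case (i), $X$ and $Y$ have $\phi$ credits.}
\label{tab:relays}
\end{table}

Suppose that an output of a relay of size $q$ is the course of a relay of size $q/a$, which has no other visitors. By (R1) and (R2), a direct output passes the state low or high to the second relay unchanged, and an inverted output reverses it.

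\medskip\noindent\emph{Nodes.}
For each node $v$, build a rooted tree of relays with levels $0,\dots,h+1$. The outputs of a relay are the courses of its children, and relays on level $j$ have size $N/(2a^{j+2})$. The course at the root has one credit. Levels $0,\dots,h-1$ consist of fans, each of which has $\phi$ outputs. In case (i) we use the fan that matches the credits of the course. Level $h$ consists of copy relays. Each relay on level $h+1$ is a copy relay or a not relay. Its type is chosen so that the path from the root contains an even number of inverted outputs, counting the relay's own output.

All relays on level $h+1$ have the same output, namely the course of the gate that reads $v$, which is defined below. If no gate reads $v$, the output is a new one-credit course with quota $N$. Level $h+1$ has $\phi^hN/(2a^{h+3})\ge N$ regulars. If the root is low, none of them wants this output. If the root is high, all of them want it.

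Give $v$ the value $0$ if its root is low, $1$ if its root is high, and $\bot$ otherwise.

\medskip\noindent\emph{Gates.}
Each gate has one relay of size $N/a$, whose course has one credit. By the above, this relay is low if all inputs of the gate are $0$, and high if some input is $1$.

For a {\sc nor} gate, use a not relay whose output is the root of the output node. If the gate's relay is low, then $N/a$ visitors want the course of that root, so the root is high. If the gate's relay is high, the root is low. Thus the gate is satisfied.

For a {\sc purify} gate with outputs $v$ and $w$, use a copy relay with one modification. The output listed by the better half of its regulars is the root of $v$, and the output listed by the worse half is the root of $w$. Each half has $N/(2a)$ members, which is enough to make a root high. So an input in $\{0,1\}$ is copied to both outputs. Whatever the input, (R3) shows that either the whole better half is admitted, in which case $v$ has value $0$, or none of the worse half is admitted, in which case $w$ has value $1$. Thus this gate is also satisfied.

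The instance has polynomial size, and the values of the nodes can be computed from any solution in polynomial time.
\end{proof}

Theorem~\ref{thm:short}(i) with $\ell=3$ and Theorem~\ref{thm:hard}(ii) with $\phi=2$ give an exact threshold.

\begin{corollary}
Consider instances with downward-feasible constraints in which each student lists at most three courses. Then {\sc ca-p-aug}$(2,1)$ is solvable in polynomial time, whereas {\sc ca-p-aug}$(\alpha,\beta)$ is PPAD-hard for all constants $1<\alpha<2$ and $\beta\ge0$.
\end{corollary}

The same construction shows that logarithmic factors cannot replace the dependence on $\rho$ in Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:rho}
Fix $\varepsilon>0$, and consider instances with credit values $1$ and $\rho$ and no downward-feasible constraints, where $\rho$ is part of the input. Unless every problem in PPAD is solvable in polynomial time, no polynomial-time algorithm always finds a pair-stable matching under quotas with $q^+(c)\le\hat q(c)\le\rho^{1-\varepsilon}(\log L)^{O(1)}q^+(c)$ for all $c$.
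\end{corollary}
\begin{proof}
Fix an integer $e\ge2$ with $1/e<\varepsilon$. Given a {\sc pure-circuit} instance, let $g\ge2$ be its number of nodes. Use the construction for case (i) with
\[
\phi=\rho=g^e,\qquad \alpha=a=g^{e-1},\qquad\beta=0,\qquad h=3e-2,\qquad N=4ma^{h+3}.
\]
Then $(\phi/a)^h=ga^3\ge2a^3$, all sizes are integers, and \eqref{eq:scale} holds. These are the only properties of the parameters that the correctness proof used. The instance has size polynomial in $g$, so $\log L=O(\log g)$. Hence $\rho^{1-\varepsilon}(\log L)^{O(1)}\le\rho^{1-1/e}=\alpha$ for all sufficiently large $g$, and such an algorithm would solve {\sc pure-circuit}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Raising quotas by a polylogarithmic factor makes pair-stable course allocation tractable in two settings: a fixed set of credit values with no further constraints, and a bounded number of courses per student with arbitrary downward-feasible constraints. When students' lists have bounded length, a constant factor suffices and no central coordination is needed. On the other hand, even for credits $1$ and $2$, every constant factor below two is PPAD-hard.

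Several gaps remain. The constants in Theorem~\ref{thm:main} are large, so its guarantee is asymptotic. We do not know whether a constant factor suffices for credits $1$ and $2$ when lists are long. Our upper bounds are exponential in the number of layers, or in the list length under general constraints, while our lower bounds grow at most linearly in these parameters. Finally, our hardness results apply only to pair stability. Coalition stability leaves a student more than one acceptable schedule from a given set of courses, and when credit limits are the only constraints, this freedom might allow an efficient algorithm with far fewer additional seats.

\end{document}
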